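\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}

\title{Conditional distributions for the nested Dirichlet process from exact
and arbitrary observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Err}{Err}

\def\ep{\varepsilon}
\def\ka{\kappa}
\def\la{\lambda}
\def\de{\delta}
\def\om{\omega}
\def\ph{\varphi}
\def\vrho{\varrho}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\bmmu{\bm{\mu}}
\def\bmY{{\bm Y}}
\def\bmy{{\bm y}}
\def\bmC{{\bm C}}
\def\bmc{{\bm c}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\fn{\mathfrak{n}}

\begin{document}

\maketitle

\begin{abstract}
Donald and Swanson proved that sequential imputation converges to the posterior
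of a nested Dirichlet process when the observations are discrete. We show that
their simulations cannot go beyond this case, and that imputing only the cluster
partition gives convergence in total variation for arbitrary observations. For
$n$ exactly observed entries drawn from the model, $\exp(O(\log^3 n))$
simulations suffice, uniformly over state spaces and base measures, and the
exponent $3$ is sharp for this method. When the base measure is non-atomic and
every row has at least two entries, a modified method produces exact posterior
samples in expected linear time.

\bigskip

\noindent{\bf AMS subject classifications:} Primary 62G05; secondary 60G57,
62D10, 65C05

\smallskip

\noindent{\bf Keywords and phrases:} nested Dirichlet process, sequential
imputation, importance sampling, exact simulation, Ewens sampling formula
\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

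Suppose that $M$ agents are drawn from one population, and that we hold a record
of what each has done so far. We would like to predict what they will do next,
and what a newcomer would do. Write $\xi_{mj}$ for action number $j$ of agent
$m$, an element of a complete and separable metric space $S$. The nested
Dirichlet process (NDP) of Rodr\'iguez, Dunson, and Gelfand \cite{RDG} is the
model
\[
  \varpi \sim \cD(\ka \cD(\ep \vrho)), \qquad
  \mu_m \mid \varpi \overset{\text{iid}}{\sim} \varpi, \qquad
  \xi_{mj} \mid \varpi, \mu_1, \mu_2, \ldots \overset{\text{ind}}{\sim} \mu_m.
\]
Here $\cD$ denotes the law of a Dirichlet process, $\ka, \ep > 0$, and the base
measure $\vrho$ is a probability measure on $S$. The record of agent $m$ is $Y_m
= \ph_m(X_m)$, where $X_m = (\xi_{m1}, \ldots, \xi_{mN})$. With $Y = (Y_1,
\ldots, Y_M)$ and $\bmmu_M = (\mu_1, \ldots, \mu_M)$, both predictions reduce to
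finding the conditional distribution
\begin{equation}\label{goal}
  \cL(\bmmu_M \mid Y).
\end{equation}

The main theorem of Donald and Swanson \cite[Theorem 4.1]{DS} expresses
\eqref{goal} as the weak limit of $K$ weighted simulations as $K \to \infty$,
provided that each $\ph_m$ has countable range. As they point out, this excludes
the direct observation $Y_m = X_m$ unless $\vrho$ is discrete. Their theorem
also gives no bound on $K$. Our objective is to remove both limitations. We
prove the following.
\begin{itemize}
  \item A different sequential imputation converges to \eqref{goal} in total
        variation, for every $\vrho$ and all measurable $\ph_m$
        (Theorem \ref{T:main}(i)). A change of method is necessary
        (Proposition \ref{P:obstruct}).
  \item For $n$ directly observed entries, $K = \exp(O(\log^3 n))$ suffices,
        uniformly in $S$ and $\vrho$, and the exponent $3$ cannot be lowered.
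        There is a similar upper bound whenever $\ph_m$ does not depend on $m$
        (Theorem \ref{T:main}(ii) and (iii)).
  \item If $\vrho$ is non-atomic and at least two entries of each row are
        directly observed, then \eqref{goal} can be sampled exactly in expected
        time $O(n)$ (Theorem \ref{T:exact}).
\end{itemize}
These bounds are averages over data drawn from the model, with $\ka$ and $\ep$
fixed. They are not worst-case bounds, and we have not tried to make the
constants small.

\subsection{The role of the cluster partition}

The simulations in \cite{DS} begin by drawing the whole measure $\mu_1$ given
$Y_1$. This fixes all of its atoms, including those not yet seen. If the second
row contains a new value and $\vrho$ is non-atomic, the simulated measure has no
atom there. The simulation then rules out $\mu_1 = \mu_2$, although this event
has positive posterior probability.

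We therefore impute only the partition of the rows into clusters. Since there
are finitely many partitions, the required densities always exist, once the
reference measure is allowed to depend on the earlier data. The weights are then
controlled by the number of distinct values seen in each cluster, which does not
grow with the size of $S$. When $\vrho$ is non-atomic, ties in the data almost
determine the partition. Using all of the ties before simulating leads to
weights between $1$ and $e$.

\subsection{Other related work}

\subsubsection{Sequential imputation}

The method is due to Kong, Liu, and Wong \cite{KLW}, and Liu \cite{Liu} applied
it to the case $S = \{0, 1\}$. The idea of integrating out the cluster
parameters and imputing only the labels belongs to MacEachern, Clyde, and Liu
\cite{MCL}. Our construction in Section \ref{S:NDP} adapts it to observations
that have no joint density with respect to a product measure. Wu et al.\
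\cite{Wu} give consistent weighting methods for a different class of singular
observations, namely mixtures of point masses and densities.

\subsubsection{Sample sizes}

Chatterjee and Diaconis \cite{CD} showed that the cost of importance sampling is
governed by the size of the weights under the target distribution. We use their
truncation argument, and our work lies in bounding the weights. One step of that
bound is a standard comparison between empirical and true probabilities, of the
kind used in universal coding \cite{KT}. In the lower bound, we estimate the
distance from one random tensor to the span of others, an idea used in
\cite{BCMV}.

\subsubsection{Ties in nested models}

For non-atomic $\vrho$, Camerlenghi et al.\ \cite[Theorem 1]{CDLPR} computed the
distribution of the ties in two rows, and showed that one shared value forces
the two row distributions to coincide. Formula \eqref{post} below is the routine
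extension to $M$ rows. Its normalizing constant is a sum over groupings of the
rows. Such sums are the obstacle that leads \cite{RDG}, and \cite{LPR} in a
related model, to use finite approximations.

\subsection{Outline of paper}

Section \ref{S:back} collects notation and known facts. Section \ref{S:SI}
treats sequential imputation of finite-valued variables. Section \ref{S:NDP}
states and proves the main result, Theorem \ref{T:main}. Exact simulation is the
subject of Section \ref{S:exact}, and Section \ref{S:examples} contains two
examples.

\section{Notation and background}\label{S:back}

\subsection{General notation}

Let $M_1$ be the space of Borel probability measures on $S$. The maps $\ph_m:
S^N \to T$ are measurable, and $T$ is a standard Borel space. We write $[m] =
\{1, \ldots, m\}$, $\bmY_m = (Y_1, \ldots, Y_m)$, and $(\theta)_j =
\theta(\theta + 1) \cdots (\theta + j - 1)$. Total variation distance is denoted
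by $\|\cdot\|$, and $|\pi|$ is the number of blocks of a partition $\pi$.

The observations are \emph{direct} if $Y_m = (\xi_{m1}, \ldots, \xi_{mN_m})$,
where $1 \le N_m \le N$. We then put $n(B) = \sum_{m \in B} N_m$ and $n =
n([M])$.

An \emph{estimate} of \eqref{goal} is a random probability measure $\wh P$ on
$M_1^M$, computed from $Y$ and from auxiliary randomness that is independent of
the model. Its error is
\[
  \Err(\wh P) = \sup_\Phi E \bigg|
    \int \Phi(Y, \nu) \, \wh P(d\nu) - E[\Phi(Y, \bmmu_M) \mid Y]
  \bigg|,
\]
where the supremum is over measurable $\Phi: T^M \times M_1^M \to [0, 1]$.

\subsection{Dirichlet processes}

Given samples $x_1, \ldots, x_\ell$, a process with law $\cD(\theta\rho)$ has
posterior $\cD(\theta\rho + \sum_i \de_{x_i})$, and the next sample has law
$(\theta\rho + \sum_i \de_{x_i})/(\theta + \ell)$ \cite{Ferguson}. The process
can be built by placing the stick lengths $v_k \prod_{i < k}(1 - v_i)$ at
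independent locations with law $\rho$, where the $v_k$ are i.i.d.\
$\mathrm{Beta}(1, \theta)$ \cite{Sethuraman}. Grouping $\ell$ samples according
to their sticks gives a random partition $\varsigma$ with the Ewens distribution
\cite{Antoniak},
\begin{equation}\label{ewens}
  P(\varsigma = \pi)
    = \frac 1{(\theta)_\ell} \prod_{B \in \pi} \theta \, (|B| - 1)!.
\end{equation}
Given $\varsigma$, the locations of its blocks are i.i.d.\ with law $\rho$.

We need three consequences. First, $|\varsigma|$ is a sum of independent
Bernoulli variables with means $\theta/(\theta + i - 1)$, $i \le \ell$. Hence
\begin{equation}\label{blocks}
  E \, 2^{|\varsigma|} \le 2(e\ell)^\theta, \qquad
  E |\varsigma|^2 \le C_\theta \log^2(e\ell).
\end{equation}
Second, split the samples into fixed groups of sizes $\ell_1, \ldots, \ell_t$.
By summing \eqref{ewens}, the probability that no block meets two groups is
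\begin{equation}\label{separate}
  \frac{(\theta)_{\ell_1} \cdots (\theta)_{\ell_t}}
    {(\theta)_{\ell_1 + \cdots + \ell_t}}.
\end{equation}
This is nonincreasing in each $\ell_i$. Given that event, the groups have
independent Ewens partitions. Third, the Feller coupling \cite{ABT, NP} provides
independent Poisson variables $Z_j$ with means $\theta/j$ such that, after one
block is deleted, $\varsigma$ has at most $Z_j$ blocks of size $j$ for every
$j$. So for bounded $g \ge 0$,
\begin{equation}\label{feller}
  E \prod_{B \in \varsigma} (1 + g(|B|))
    \le (1 + \sup g) \exp\bigg(\theta \sum_{j \ge 1} \frac{g(j)}j\bigg).
\end{equation}

\subsection{Clusters and tables}

Write $\varpi = \sum_k \om_k \de_{\la_k}$ in stick-breaking form, and let
$\Theta = (\om_k, \la_k)_{k \ge 1}$. Then $\mu_m = \la_{z_m}$, where given
$\Theta$ the labels $z_m$ are i.i.d.\ with mass function $\om$. Rows with the
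same label form a \emph{cluster}. Let $\Pi_m$ be the partition of $[m]$ into
clusters, and $\Pi = \Pi_M$. Entries drawn from the same stick of the same
$\la_k$ form a \emph{table}. Thus $\Pi$ is an Ewens partition with parameter
$\ka$. Given $\Pi$, the tables in the clusters are independent Ewens partitions
with parameter $\ep$. Given the clusters and tables, the values of the tables
are i.i.d.\ with law $\vrho$.

Let $Q_\pi(y) = \cL(\bmmu_M \mid \Pi = \pi, Y = y)$. Under $Q_\pi(y)$ the blocks
are independent. The rows of a block $B$ share one measure, whose law is the
posterior of a single $\cD(\ep\vrho)$ process given $y_B = (y_m)_{m \in B}$. In
general this is a mixture of Dirichlet processes \cite[Theorem 2.2]{DS}. For
direct observations it is $\cD(\ep\vrho + \sum_{m \in B} \sum_j \de_{y_{mj}})$.
With $p(\pi \mid y) = P(\Pi = \pi \mid Y = y)$, we have
\begin{equation}\label{mixture}
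  \cL(\bmmu_M \mid Y) = \sum_\pi p(\pi \mid Y) \, Q_\pi(Y).
\end{equation}

\section{Sequential imputation}\label{S:SI}

\subsection{Importance sampling}

Let $p$ and $q$ be probability mass functions on a finite set. Let $V \ge 0$ be
a function with $qV = Zp$ for a constant $Z > 0$. Draw $\pi^1, \pi^2, \ldots$
independently from $q$, and let $\wh p_K$ be the probability measure
proportional to $\sum_{k \le K} V(\pi^k) \de_{\pi^k}$. Here and below, we use
equal weights if all of the weights vanish. Inequality \eqref{IS2} is a form of
the argument in \cite{CD}.

\begin{prop}\label{P:IS}
  We have $\wh p_K \to p$ a.s. For $0 \le f \le 1$ and $L > 0$,
  \begin{align}
    E\|\wh p_K - p\| &\le K^{-1/2} \sum_{\pi: \, p(\pi) > 0}
      p(\pi) q(\pi)^{-1/2}, \label{IS1}\\
    E|\wh p_K(f) - p(f)| &\le 2\sqrt{L/K} + 4 \, p(\{p > Lq\}). \label{IS2}
  \end{align}
\end{prop}

\begin{proof}
  The measure $\wt p = (KZ)^{-1} \sum_{k \le K} V(\pi^k) \de_{\pi^k}$ has mean
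  $p$, and converges to $p$ a.s. Also, $\sum_\pi |\wh p_K(\pi) - \wt p(\pi)| =
  |1 - \wt p(1)|$, where $\wt p(1)$ is the total mass. Hence $\|\wh p_K - p\|
  \le \sum_\pi |\wt p(\pi) - p(\pi)|$. This gives the convergence. It also gives
  \eqref{IS1}, since $\wt p(\pi)$ has variance at most $p(\pi)^2/(Kq(\pi))$.

  Let $A = \{p \le Lq\}$. The variance of $\wt p(f1_A)$ is at most $L/K$, so
  $E|\wt p(f) - p(f)| \le \sqrt{L/K} + 2p(A^c)$. Applying this to both $f$ and
  $1$ gives \eqref{IS2}.
\end{proof}

\subsection{Imputation without a product reference measure}\label{S:noRef}

Let $C = (C_1, \ldots, C_M)$ take values in a finite set and have any joint
distribution with $Y$. Choose kernels
\[
  \Gamma_m(\bmc_m, \bmy_{m - 1}, A) = P(C_m = c_m, Y_m \in A
    \mid \bmC_{m - 1} = \bmc_{m - 1}, \bmY_{m - 1} = \bmy_{m - 1}).
\]
Let $\fn_m(\bmy_{m - 1}, \cdot)$ be a finite kernel that dominates
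$\Gamma_m(\bmc_m, \bmy_{m - 1}, \cdot)$ for every $\bmc_m$. One always exists,
since we may sum over $\bmc_m$. Because $T$ is standard Borel, the densities
$t_m(\bmc_m, \bmy_m)$ of $\Gamma_m$ with respect to $\fn_m$ can be chosen finite
and jointly measurable \cite[Chapter 1]{Kallenberg}.

Given $y$, choose $c_1, \ldots, c_M$ in turn, with probabilities $q_m =
t_m/s_m$, where $s_m = \sum_{c_m} t_m(\bmc_m, \bmy_m)$. If $s_m = 0$, choose
$c_m$ by any fixed rule. Let $q(c \mid y)$ be the law of the result, and let
$V(c, y) = \prod_m s_m$.

\begin{prop}\label{P:SI}
  For almost every $y$, there is $Z(y) \in (0, \infty)$ such that
  \[
    q(c \mid y) \, V(c, y) = Z(y) \, P(C = c \mid Y = y)
    \quad \text{for all $c$.}
  \]
  Moreover, $q_m$ is a version of $\cL(C_m \mid \bmC_{m - 1}, \bmY_m)$.
\end{prop}

\begin{proof}
  By successive conditioning,
  \[
    P(\bmC_m = \bmc_m, \bmY_m \in d\bmy_m)
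      = \bigg(\prod_{i \le m} t_i(\bmc_i, \bmy_i)\bigg) \,
      \fn_m(\bmy_{m - 1}, dy_m) \cdots \fn_1(dy_1).
  \]
  The measure $\fn_m \cdots \fn_1$ does not involve $\bmc_m$, so Bayes' formula
  gives the assertion about $q_m$. For $m = M$, the display shows that $Z(y) =
  \sum_c \prod_i t_i$ is a density of $Y$. Thus $Z(Y) > 0$ a.s., and $P(C = c
  \mid Y = y) = \prod_i t_i / Z(y)$. Finally, $qV = \prod_i t_i$ by
  construction.
\end{proof}

\section{Sequential imputation for the NDP}\label{S:NDP}

We state the main result in Section \ref{S:statement}, and explain in Section
\ref{S:obstruct} why the simulations of \cite{DS} cannot give it. Sections
\ref{S:weights} and \ref{S:lower} contain the two estimates on which it rests.
The proof is completed in Section \ref{S:proof}.

\subsection{Sequential imputation with arbitrary observations}
\label{S:statement}

For $B \subseteq [m - 1]$, let $P_{mB}(y_B, \cdot)$ be the conditional law of
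$Y_m$ given $Y_B = y_B$ when these rows are all sampled from a single
$\cD(\ep\vrho)$ process. Let $\fn_m(\bmy_{m - 1}, \cdot)$ be a finite kernel
dominating all of these laws, such as their sum. Put $\ka_B = |B|$ for $B \ne
\emptyset$ and $\ka_\emptyset = \ka$. The \emph{row weights} are
\begin{equation}\label{rowWt}
  t_{mB} = \ka_B \,
    \frac{dP_{mB}(y_B, \cdot)}{d\fn_m(\bmy_{m - 1}, \cdot)}(y_m).
\end{equation}
Starting from the empty partition, obtain $\pi_m$ from $\pi_{m - 1}$ as follows.
Choose $B \in \pi_{m - 1} \cup \{\emptyset\}$ with probability proportional to
$t_{mB}$, and add $m$ to $B$. If all of these weights vanish, take $B =
\emptyset$. The \emph{total weight} is
\[
  V = \prod_{m = 1}^M \frac 1{\ka + m - 1}
    \sum_{B \in \pi_{m - 1} \cup \{\emptyset\}} t_{mB}.
\]
Let $(\pi^k, V_k)$, $k \le K$, be independent simulations of $(\pi_M, V)$ given
$Y$, and define
\begin{equation}\label{estimate}
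  \wh P_K = \frac{\sum_{k = 1}^K V_k \, Q_{\pi^k}(Y)}{\sum_{k = 1}^K V_k}.
\end{equation}

For general $\ph_m$, the weights need not have a closed form. For direct
observations they do, whatever $\vrho$ may be. List the observed entries row by
row. Let $\iota_{mj} = 1$ if the value $y_{mj}$ has not occurred earlier in the
list, and $\iota_{mj} = \vrho(\{y_{mj}\})$ otherwise. Let $k_{mj}(B)$ count its
occurrences in the rows of $B$ and among $y_{m1}, \ldots, y_{m, j - 1}$. Then we
may take
\begin{equation}\label{explicit}
  t_{mB} = \ka_B \prod_{j = 1}^{N_m}
    \frac{\ep \iota_{mj} + k_{mj}(B)}{\ep + n(B) + j - 1}.
\end{equation}
Indeed, let $F$ be the set of values that precede $y_{mj}$ in the list. The
$j$th factor is the density of the next sample of the Dirichlet process with
respect to $\vrho(\,\cdot \setminus F) + \sum_{x \in F} \de_x$. These reference
kernels do not depend on $B$, and their composition over $j$ serves as $\fn_m$.

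Our quasi-polynomial bound requires that the same measurement be used
throughout.

\begin{assum}\label{A:readings}
  There are an integer $b \ge 1$ and a measurable map $\psi$ from $S^b$ to a
  standard Borel space such that $Y_m = (Y_{m1}, \ldots, Y_{mN_m})$, where $N_m
  \ge 1$ and
  \[
    Y_{mj} = \psi(\xi_{m, (j - 1)b + 1}, \ldots, \xi_{m, jb}).
  \]
\end{assum}

We call the $Y_{mj}$ \emph{readings} and write $n = \sum_m N_m$. Direct
observations have $b = 1$, as do observations of rounded entries. An arbitrary
map $\ph_1 = \cdots = \ph_M$ is the case $b = N$ and $N_m = 1$.

\begin{thm}\label{T:main}
  Let $\wh P_K$ be given by \eqref{estimate}.
  \begin{enumerate}[(i)]
    \item For every $\vrho$ and all measurable $\ph_m$, we have $\|\wh P_K -
          \cL(\bmmu_M \mid Y)\| \to 0$ a.s., and the mean of this distance is at
          most $\sqrt{M!/K}$.
    \item Under Assumption \ref{A:readings}, there is a constant $C$, depending
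          only on $\ka$, $\ep$, and $b$, such that for all $\de \in (0, 1)$,
          \[
            K \ge \exp\big(C \log^{b + 2}(en/\de)\big)
            \quad \text{implies} \quad \Err(\wh P_K) \le \de.
          \]
    \item Fix $\ka$, $\ep$, and $N \ge 3$, and let $Y_m = X_m$. There are $c >
          0$ and, for each $M$, a base measure on a finite set, such that
          $\Err(\wh P_K) \to 1$ as $M \to \infty$ whenever $K \le \exp(c \log^3
          M)$.
  \end{enumerate}
\end{thm}

The next corollary puts part (i) in the form used in \cite{DS}.

\begin{cor}
  Given $Y$ and the simulations, draw $\bm u^k \sim Q_{\pi^k}(Y)$ independently.
  For every $\vrho$ and all measurable $\ph_m$, we almost surely have the weak
  limits
  \begin{align*}
    \cL(\bmmu_M \mid Y) &= \lim_{K \to \infty}
      \frac{\sum_{k \le K} V_k \de_{\bm u^k}}{\sum_{k \le K} V_k},\\
    \cL(\mu_{M + 1} \mid Y) &= \lim_{K \to \infty} \frac 1{\ka + M} \bigg(
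      \ka \cD(\ep\vrho) + \sum_{m = 1}^M
      \frac{\sum_{k \le K} V_k \de_{u_m^k}}{\sum_{k \le K} V_k}
    \bigg).
  \end{align*}
\end{cor}

\begin{proof}
  By the strong law, $\wh P_K$ converges to $E[V_1 Q_{\pi^1}(Y) \mid Y]/E[V_1
  \mid Y]$, which equals \eqref{goal} by part (i). Applying the strong law to a
  countable convergence determining class shows that the first expression has
  the same weak limit. The second formula follows because, given $\bmmu_M$ and
  $Y$, the law of $\mu_{M + 1}$ is $(\ka\cD(\ep\vrho) + \sum_m \de_{\mu_m})/(\ka
  + M)$.
\end{proof}

\subsection{Why the row distributions cannot be imputed}\label{S:obstruct}

Let $M \ge 2$, and let $u^1, \ldots, u^K \in M_1$ be computed from $Y_1$ and the
auxiliary randomness. Let $\wh P$ be any estimate concentrated on vectors whose
first coordinate is one of the $u^k$. This includes the simulations of
\cite{DS}, with any choice of weights. Put $\gamma = (\ep)_N^2/((\ka +
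1)(\ep)_{2N})$.

\begin{prop}\label{P:obstruct}
  There is $c > 0$, depending only on $\ep$ and $N$, such that the following
  hold.
  \begin{enumerate}[(i)]
    \item If the non-atomic part of $\cL(Y_2)$ has mass $d$, then $\Err(\wh P)
          \ge \gamma d$ for every $K$.
    \item If $P(Y_2 = y) \le h$ for all $y$, and $Kh \le c$, then $\Err(\wh P)
          \ge \gamma/2$.
  \end{enumerate}
\end{prop}

\begin{proof}
  Let $F$ be the event that $z_1 = z_2$ and no table meets both $X_1$ and $X_2$.
  By \eqref{separate}, $P(F) = \gamma$. Given $F$, the rows $X_1$ and $X_2$ are
  independent and have their unconditional laws. Let $W > 0$ be the product,
  over the entries of $X_2$, of the lengths of their sticks in $\la_{z_2}$. Then
  $\tau(\eta) = P(W < \eta \mid F)$ depends only on $\eta$, $\ep$, and $N$, and
  tends to $0$ with $\eta$.

  Fix a Borel set $A$ with $P(Y_2 = y) \le h$ for $y \in A$. Let $\Phi(y, \nu)$
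  be the indicator of
  \[
    y_2 \in A \quad \text{and} \quad \nu_1^N(\ph_2^{-1}\{y_2\}) \ge \eta.
  \]
  On $F \cap \{Y_2 \in A, W \ge \eta\}$ we have $\Phi(Y, \bmmu_M) = 1$. Let $H$
  be the event that the displayed condition holds with $y = Y$ and $\nu_1 = u^k$
  for some $k$. For each $\nu_1$ it holds for at most $1/\eta$ values of $y_2$,
  so $P(H \mid F) \le Kh/\eta$. Off $H$, the integral of $\Phi(Y, \cdot)$ under
  $\wh P$ is zero. Since $H$ is determined by $Y$ and the auxiliary randomness,
  \[
    \Err(\wh P) \ge P(\{\Phi(Y, \bmmu_M) = 1\} \setminus H)
      \ge \gamma\big(P(Y_2 \in A) - \tau(\eta) - Kh/\eta\big).
  \]
  For (i), take $A$ to be the complement of the atoms, take $h = 0$, and let
  $\eta \to 0$. For (ii), take $A = T$, fix $\eta$ with $\tau(\eta) \le 1/4$,
  and put $c = \eta/4$.
\end{proof}

The function $\Phi$ does not depend on $K$. So when $d > 0$, the posterior fails
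with positive probability to be absolutely continuous with respect to the
simulation measure of \cite{DS}. By the strong law, no integrable weight
function can then give even weak convergence for almost every $y$.

\subsection{Bounding the weights}\label{S:weights}

Apply Section \ref{S:noRef} with $C_m$ equal to the set $B \in \Pi_{m - 1} \cup
\{\emptyset\}$ that row $m$ joins. Then $\Gamma_m = \ka_B P_{mB}/(\ka + m - 1)$,
and we recover the construction in Section \ref{S:statement}. Let $q(\pi \mid
y)$ be the law of $\pi_M$.

Suppose that Assumption \ref{A:readings} holds, and list the readings row by
row. Call a reading \emph{fresh} if its value has not occurred earlier in the
same cluster. Let $d_m$ be the number of fresh readings in row $m$, and $D =
\sum_m d_m$.

\begin{prop}\label{P:weights}
  For every $t > 0$,
  \[
    P\bigg(\frac{p(\Pi \mid Y)}{q(\Pi \mid Y)} > t^3 (3n)^{5D}\bigg)
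      \le \frac 7t.
  \]
\end{prop}

\begin{proof}
  Put $h = 3n$. Given $\Theta$ and the labels, the readings in row $m$ are
  i.i.d.\ with the discrete law $\bar\la_{z_m}$, where $\bar\la_k = \la_k^b
  \circ \psi^{-1}$. Thus, given $\Theta$, the row $Y_m$ has mass function
  $f_m(y) = \sum_k \om_k \prod_j \bar\la_k(\{y_j\})$.

  \emph{Step 1: true and empirical probabilities.} Let $\alpha_m$ be the product
  of $\bar\la_{z_m}(\{Y_{mj}\})$ over the readings in row $m$ that are not
  fresh, times $\om_{z_m}$ if the label $z_m$ has occurred before. Let $\beta_m$
  be the same product with empirical frequencies in place of probabilities. That
  is, $\om_{z_m}$ is replaced by the proportion of earlier labels equal to
  $z_m$, and $\bar\la_{z_m}(\{Y_{mj}\})$ by the proportion of earlier readings
  in the cluster equal to $Y_{mj}$. We claim that
  \begin{equation}\label{regret}
    \prod_m \frac{\alpha_m}{\beta_m} \le n^D.
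  \end{equation}
  Consider any sequence of length $\ell$ with $d$ distinct values, of
  multiplicities $c_1, \ldots, c_d$. It has $\ell - d$ terms that repeat an
  earlier value. By the multinomial theorem, the product of their probabilities
  under any law is at most $\prod_i (c_i - 1)!/(\ell - d)!$. The product of
  their empirical frequencies has numerator $\prod_i (c_i - 1)!$ and denominator
  at most $(\ell - 1)!/(d - 1)!$. The ratio of the two products is therefore at
  most $\binom{\ell - 1}{d - 1} \le \ell^{d - 1}$. Applied to the labels, this
  gives at most $n^{|\Pi| - 1}$. Applied to the readings of each cluster, it
  gives at most $n^{D - |\Pi|}$ in total. This proves \eqref{regret}.

  For $m \ge 2$, consider the following experiment. Pick one of the first $m -
  1$ rows uniformly, and let $B$ be its block in $\Pi_{m - 1}$. Then draw $N_m$
  times from a P\'olya urn that initially holds the readings of $B$. Let $g_m(B,
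  y)$ be the probability of the outcome $(B, y)$, and $g_m(y) = \sum_B g_m(B,
  y)$. If $d_m = 0$, then $m \ge 2$ and $\beta_m = g_m(C_m, Y_m)$.

  \emph{Step 2: a factorization.} By Proposition \ref{P:SI}, $q(\Pi \mid Y) =
  \prod_m q_m$, where $q_m$ now denotes the conditional probability of the
  realized value of $C_m$ given $\Pi_{m - 1}$ and $\bmY_m$. Define
  \begin{align*}
    T_1 &= p(\Pi \mid Y) \prod_{d_m = 0} \frac{f_m(Y_m)}{\alpha_m},\\
    T_2 &= \prod_{d_m = 0} \frac{\beta_m}{g_m(Y_m) \, q_m}
      \prod_{d_m > 0} \frac{h^{-2d_m}}{q_m},\\
    T_3 &= \prod_{d_m = 0} \frac{g_m(Y_m)}{f_m(Y_m)}
      \prod_{d_m > 0} \frac{h^{-2d_m} \beta_m}{\alpha_m}.
  \end{align*}
  All of the denominators are positive a.s. Multiplying out and using
  \eqref{regret},
  \begin{equation}\label{factor}
    \frac{p(\Pi \mid Y)}{q(\Pi \mid Y)}
      = T_1 T_2 T_3 \, h^{4D} \prod_m \frac{\alpha_m}{\beta_m}
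      \le T_1 T_2 T_3 \, h^{5D}.
  \end{equation}

  \emph{Step 3: the three means.} Given $\Theta$ and $Y$, the labels are
  independent. Let $a_m$ be the conditional mass function of $z_m$. If $d_m =
  0$, then $a_m(z_m) = \alpha_m/f_m(Y_m)$. The first row of each cluster has
  $d_m > 0$. Summing over the labels and discarding factors that are at most
  one, we get
  \[
    E[T_1 \mid \Theta, Y]
      \le \sum_\pi p(\pi \mid Y) \prod_{B \in \pi} \sum_k a_{\min B}(k) = 1.
  \]

  The factor of $T_2$ from row $m$ is a function of $\Pi_m$ and $\bmY_m$. Given
  $\Pi_{m - 1}$ and $\bmY_m$, the values $B$ of $C_m$ with $d_m = 0$ contribute
  at most $\sum_B g_m(B, Y_m)/g_m(Y_m) \le 1$ to its mean. The others contribute
  at most $m h^{-2} \le 1/n$. Hence $ET_2 \le (1 + 1/n)^M \le e$.

  For the factor of $T_3$ from row $m$, condition on $\Theta$, $z_1, \ldots,
  z_{m - 1}$, and $\bmY_{m - 1}$. The event $\{d_m = 0\}$ contributes at most
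  $\sum_y g_m(y) = 1$ to its mean. Next, reveal $z_m, Y_{m1}, Y_{m2}, \ldots$
  one at a time. This writes $h^{-d_m} \beta_m/\alpha_m$ as a product of $N_m +
  1$ terms. A repeated label or value contributes its empirical frequency
  divided by its true probability. A new label contributes $1$, and a fresh
  reading contributes $1/h$. The successive conditional means are therefore at
  most $2, 1 + 1/h, \ldots, 1 + 1/h$, and the product has mean at most $2e^{1/3}
  < 3$. So the event $\{d_m > 0\}$ contributes at most $3/h = 1/n$. Hence $ET_3
  \le e$.

  By Markov's inequality, $P(\max_i T_i > t) \le (1 + 2e)/t \le 7/t$, and the
  result follows from \eqref{factor}.
\end{proof}

\subsection{A base measure that requires many simulations}\label{S:lower}

We now construct about $\log M$ clusters, each with about $\log M$ parameters.
The early rows reveal almost nothing about these parameters, but the full data
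determine them to within a power of $M$. To partition the early rows plausibly,
a simulation must in effect guess all of them.

\begin{prop}\label{P:lower}
  Fix $\ka$, $\ep$, and $N \ge 3$, and let $Y_i = X_i$ for all $i$. Put $\ell =
  \log M$ and $m = \lfloor M^{1/4} \rfloor$, and let $q'$ be the conditional law
  of the simulated partition $\pi_m$ given $Y$. There are $c > 0$ and, for all
  large $M$, a base measure of full support on a finite set and a set $H(Y)$ of
  partitions of $[m]$, such that
  \[
    P(\Pi_m \in H(Y)) \to 1 \quad \text{and} \quad q'(H(Y)) \le e^{-2c\ell^3}.
  \]
\end{prop}

\begin{proof}
  We write w.h.p.\ for ``with probability tending to one.'' Let $S$ be the
  disjoint union of $S_0$, $S_1$, and $S_2$, where $|S_0| = \lceil \ell \rceil$
  and $|S_1| = |S_2| = \lceil \ell^{2/3} \rceil$. Let $\vrho$ spread mass $1/3$
  uniformly over each. We may write $\la_k(x) = G_{kx}/G_k$, where the $G_{kx}$
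  are independent gamma variables of shape $\ep\vrho(\{x\})$ and $G_k = \sum_x
  G_{kx}$. Put
  \[
    k_0 = \lfloor \ka\ell \rfloor, \quad
    I = \{k: 0.15\ka\ell \le k \le 0.2\ka\ell\}, \quad
    \eta = \frac 1{100N}, \quad r = M^{-0.02}.
  \]

  \emph{Step 1: typical parameters.} The following hold w.h.p.
  \begin{enumerate}[(a)]
    \item Uniformly in $k \le k_0$, we have $\om_k = e^{-k/\ka} M^{o(1)}$ and
          $G_k \le \ell^2$. Also, $\sum_{k > k_0} \om_k = M^{-1 + o(1)}$.
    \item The mass function $f = \sum_k \om_k \la_k^N$ is at least $M^{-0.02}$
          on all of $S^N$.
    \item Each $\la_k$, $k \in I$, is \emph{spread}. This means that $\la_k(S_0)
          \le 1 - 1/M$, and that $\la_k(x) \ge M^{-0.01}$ for at least $j =
          \lfloor p_0\ell/2 \rfloor$ points $x \in S_0$, where $p_0 > 0$ is a
          constant.
    \item Let $A$ be the matrix with columns $A_k = (\om_k \la_k(s)
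          \la_k(t))_{(s, t) \in S_1 \times S_2}$, $k \le k_0$. For each $k \in
          I$, the Euclidean distance from $A_k$ to the span of the other columns
          is at least $M^{-0.22}$.
  \end{enumerate}
  For (a), the variables $-\log(1 - v_k)$ in the stick-breaking construction are
  exponential with mean $1/\ka$. Apply Kolmogorov's inequality to their partial
  sums, and a union bound to the events $\{v_k < \ell^{-2}\}$ and $\{G_k >
  \ell^2\}$.

  A gamma variable $G$ of shape $a \le 1$ satisfies
  \begin{equation}\label{smallball}
    \sup_x P(x \le G \le x + s) \le s^a/\Gamma(1 + a).
  \end{equation}
  So there is $p_0 > 0$ such that $P(G_{kx} > M^{-\eta}) \ge p_0$ for all $x$
  and all large $M$. Fix $(x_1, \ldots, x_N) \in S^N$. Except with probability
  $(1 - p_0^N)^{\lfloor \sqrt\ell \rfloor}$, some $k \le \sqrt\ell$ has
  $G_{kx_i} > M^{-\eta}$ for all $i$. Since $|S^N| = O(\ell^N)$, this and (a)
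  give (b). Property (c) follows from (a), Hoeffding's inequality, and the fact
  that $\la_k(S_0) \sim \mathrm{Beta}(\ep/3, 2\ep/3)$.

  For (d), condition on the $G_{k'x}$ with $k' \ne k$. Since $|S_1||S_2| > k_0$,
  we may choose a vector $\chi$ orthogonal to the other columns, with $\max
  |\chi_{st}| = |\chi_{s_0t_0}| = 1$. The sum $\sum \chi_{st} G_{ks} G_{kt}$ is
  affine in $G_{ks_0}$, and its slope is affine in $G_{kt_0}$ with slope $\pm
  1$. Two applications of \eqref{smallball} show that the sum has absolute value
  at least $M^{-2\eta}$, except with probability at most $\exp(-c'\ell^{1/3})$
  for some $c' > 0$. In that case the distance in (d) is at least $\om_k
  M^{-2\eta} G_k^{-2}/|S_1|$. A union bound over $I$ and (a) now give (d).

  \emph{Step 2: the full data.} Let $\zeta$ be the list of the numbers $\om_k$
  and $\la_k(s)$, for $k \le k_0$ and $s \in S_1 \cup S_2$, each rounded down to
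  a multiple of $1/M$. It has $\exp(O(\ell^{8/3}))$ possible values. Let
  $A(\zeta)$ be the matrix $A$ formed from the rounded numbers. For $u \in S_0$,
  let $F_u(s, t)$ be the proportion of the $M$ rows that begin with $(s, t, u)$.
  Let $\wh\la(u) = \wh\la(u; \zeta, Y)$ minimize $|F_u - A(\zeta)x|$ over $x \in
  [0, 1]^{k_0}$, and put $\la(u) = (\la_k(u))_{k \le k_0}$.

  By (a) and Chebyshev's inequality, w.h.p.\ $|F_u - A\la(u)| \le M^{-0.49}$ for
  all $u$. Rounding changes $Ax$ by at most $M^{-1 + o(1)}$, so $|A(\wh\la(u) -
  \la(u))| \le 3M^{-0.49}$. By (d), w.h.p.
  \begin{equation}\label{decode}
    |\wh\la_k(u) - \la_k(u)| \le 3M^{-0.27} \le r
    \quad \text{for all $k \in I$ and $u \in S_0$.}
  \end{equation}

  For an array $x = (x_k(u))$, let $H_t(x)$ be the set of partitions of $[m]$
  with at most $\ell^2$ blocks and the following property. For each $k \in I$,
  there is a block in which the proportion of rows beginning with $u$ is within
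  $t$ of $x_k(u)$, for all $u \in S_0$. Write $\la_I = (\la_k)_{k \in I}$. By
  (a), w.h.p.\ every label in $I$ occurs at least $M^{0.045}$ times among the
  first $m$ rows. So by Chebyshev's inequality, \eqref{blocks}, and
  \eqref{decode}, w.h.p.
  \begin{equation}\label{nest}
    \Pi_m \in H_r(\la_I) \subseteq H_{2r}(\wh\la) \subseteq H_{3r}(\la_I).
  \end{equation}

  \emph{Step 3: the early data.} We claim that for some $c > 0$, w.h.p.
  \begin{equation}\label{guess}
    q'(H_{3r}(\la_I)) \le e^{-3c\ell^3}.
  \end{equation}
  The left-hand side is a function of $(\bmY_m, \la_I)$. Let $\la_I'$ be a copy
  of $\la_I$, independent of everything else, and let $f'$ be $f$ with $\la_I'$
  in place of $\la_I$. By (a) and (b), w.h.p.\ the relative entropy of $(f')^m$
  with respect to $f^m$ is at most
  \[
    m \sum_x \frac{(f'(x) - f(x))^2}{f(x)}
      \le m M^{0.02} \bigg(2\sum_{k \in I} \om_k\bigg)^2
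      \le M^{-0.03 + o(1)}.
  \]
  If $\bmY_m'$ is sampled from $(f')^m$, then $(\bmY_m', \la_I')$ has the law of
  $(\bmY_m, \la_I)$. By Pinsker's inequality, the total variation distance from
  this law to that of $(\bmY_m, \la_I')$ tends to zero. So it suffices to prove
  \eqref{guess} with $\la_I'$ in place of $\la_I$.

  Put $a = \ep/(3|S_0|)$. Any $j$ coordinates of $\la_k'$ in $S_0$ have density
  \[
    \frac{\Gamma(\ep)}{\Gamma(a)^j \Gamma(\ep - ja)}
    \bigg(1 - \sum_i x_i\bigg)^{\ep - ja - 1} \prod_i x_i^{a - 1}.
  \]
  This is $O(M^{0.01j + 1})$ where all $x_i \ge M^{-0.01}$ and $\sum_i x_i \le 1
  - 1/M$. Thus the probability that $\la_k'$ is spread and within $3r$ of a
  given vector at every point of $S_0$ is
  \[
    O\big(2^{|S_0|} M^{0.01j + 1} (6r)^j\big) \le e^{-c_1\ell^2},
  \]
  for some $c_1 > 0$. Now fix $Y$ and a partition. The probability that the
  partition lies in $H_{3r}(\la_I')$ and all $\la_k'$ are spread is at most
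  $(\ell^2 e^{-c_1\ell^2})^{|I|} \le e^{-4c\ell^3}$, for some $c > 0$.
  Integrating against $q'$ and using Markov's inequality and (c) proves the
  claim.

  Finally, consider the sets $H_{2r}(\wh\la(\,\cdot\,; \zeta', Y))$, as $\zeta'$
  ranges over the possible values of $\zeta$. Let $H(Y)$ be the union of those
  whose $q'$-measure is at most $e^{-3c\ell^3}$. Then $q'(H(Y)) \le
  e^{-2c\ell^3}$ for large $M$. By \eqref{nest} and \eqref{guess}, $\Pi_m \in
  H(Y)$ w.h.p.
\end{proof}

\subsection{Proof of the main result}\label{S:proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
  By Proposition \ref{P:SI}, we may apply Proposition \ref{P:IS} conditionally
  on $Y$. Note that $\wh P_K = \sum_\pi \wh p_K(\pi) Q_\pi(Y)$.

  (i) By \eqref{mixture}, the distance in question is at most $\|\wh p_K -
  p(\,\cdot \mid Y)\|$, which tends to zero a.s. Given $\Pi_{m - 1}$ and
  $\bmY_m$, the variable $C_m$ has at most $m$ possible values, so $1/q_m$ has
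  conditional mean at most $m$. Thus $E[1/q(\Pi \mid Y)] \le M!$. The bound now
  follows from \eqref{IS1} and Jensen's inequality.

  (ii) The readings of a cluster use at most $bn$ entries. By \eqref{blocks},
  the probability that there are more than $x$ clusters, or that these entries
  occupy more than $x$ tables in some cluster, is at most
  \[
    2^{1 - x}\big((eM)^\ka + M(ebn)^\ep\big).
  \]
  This is at most $\de/16$ if $x = C_1 \log(en/\de)$ for a suitable $C_1 =
  C_1(\ka, \ep, b)$. A cluster with at most $x$ tables has at most $x^b$
  distinct readings. So $P(D > x^{b + 1}) \le \de/16$. Take $t = 112/\de$ and $L
  = t^3 (3n)^{5x^{b + 1}}$. Proposition \ref{P:weights} gives
  \[
    P\big(p(\Pi \mid Y) > L \, q(\Pi \mid Y)\big) \le \de/8.
  \]
  Apply \eqref{IS2} to $f(\pi) = \int \Phi(Y, \nu) \, Q_\pi(Y, d\nu)$ and
  average over $Y$. We obtain $\Err(\wh P_K) \le 2\sqrt{L/K} + \de/2$, which is
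  at most $\de$ once $K \ge 16L/\de^2$. The logarithm of this threshold is at
  most $C\log^{b + 2}(en/\de)$.

  (iii) Use Proposition \ref{P:lower}. Let $\Phi(y, \nu)$ be the indicator that
  the partition of $[m]$ given by the equalities among $\nu_1, \ldots, \nu_m$
  lies in $H(y)$. Under each $Q_\pi(y)$, different blocks a.s.\ receive
  different measures, because the Dirichlet distributions involved have
  densities. Hence $E\Phi(Y, \bmmu_M) = P(\Pi_m \in H(Y)) \to 1$. On the other
  hand, $\int \Phi(Y, \nu) \, \wh P_K(d\nu) = 0$ except with probability at most
  $Ke^{-2c\ell^3} \le e^{-c\ell^3}$.
\end{proof}

\section{Exact simulation for a non-atomic base measure}\label{S:exact}

In this section the observations are direct, $N_m \ge 2$ for all $m$, and
$\vrho$ is non-atomic unless stated otherwise. The letter $C$ denotes constants
that depend only on $\ka$ and $\ep$.

\subsection{Sequential imputation with ties}

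Join two rows if they have a value in common. Let $\sigma = \{G_1, \ldots,
G_R\}$ be the partition of $[M]$ into connected \emph{components}. Define
\[
  w(B) = \frac{\ka \, (|B| - 1)!}{(\ep)_{n(B)}}, \qquad
  w(\pi) = \prod_{B \in \pi} w(B), \qquad
  r(A, B) = \frac{w(A \cup B)}{w(A) w(B)}.
\]
By \eqref{ewens}, the probability that the clusters are $\pi$ and that the
tables of the observed entries are $\tau$ equals $(\ka)_M^{-1} w(\pi) \prod_{F
\in \tau} \ep \, (|F| - 1)!$, provided each table lies within one cluster.
Almost surely, different tables have different values. So $Y$ determines the
tables, and their values carry no further information about $\Pi$. Therefore
\begin{equation}\label{post}
  p(\pi \mid y) \propto w(\pi) \,
    1\{\text{each block of $\pi$ is a union of components}\}.
\end{equation}

Set
\[
  c_0 = \max_{a \ge 1} a^2 (ea)^\ep 2^{1 - a}, \qquad c = c_0/\ka, \qquad
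  \Lambda = \sum_{j = 1}^R |G_j|^{-1/2}.
\]
Call a component \emph{small} if it has at most $c^2\Lambda^4$ rows, and number
the components so that the small ones are $G_1, \ldots, G_J$. A weighted
simulation now has two stages.
\begin{enumerate}[1.]
  \item Merge the small components into blocks, choosing each resulting
        partition with probability proportional to $w$.
  \item For $j = J + 1, \ldots, R$, let $s_j = 1 + \sum_B r(B, G_j)$, summed
        over the current blocks. Add $G_j$ to $B$ with probability $r(B,
        G_j)/s_j$, or make it a new block with probability $1/s_j$.
\end{enumerate}
The total weight is $V = \prod_{j > J} s_j$.

In counting operations, we take the input to be the partition of the entries by
value. Each real arithmetic operation, square root, and uniform random number
has unit cost. The output is a partition $\pi$. Given $\pi$, the row
distributions are the explicit Dirichlet processes that make up $Q_\pi(y)$.

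\begin{thm}\label{T:exact}
  The two-stage simulation has the following properties.
  \begin{enumerate}[(i)]
    \item For every $y$, we have $1 \le V \le e$. If independent simulations are
          accepted with probability $V/e$, then the first accepted partition has
          exactly the law \eqref{post}.
    \item If these simulations are used in \eqref{estimate}, then $\Err(\wh P_K)
          \le 2\sqrt{e/K}$, for all $M$, $N_m$, $\ka$, and $\ep$.
    \item For data drawn from the model, the expected number of operations is at
          most $Cn$ for the first exact sample, and at most $C\log^2(eM)$ for
          each further one, written as a partition of the components.
  \end{enumerate}
\end{thm}

We prove this in Section \ref{S:pfExact}. The same sampler remains accurate when
$\vrho$ has small atoms.

\begin{cor}\label{C:round}
  Let $\vrho$ be arbitrary, and $h = \sum_x \vrho(\{x\})^2$. Let $\wt p$ be the
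  conditional law, given $Y$, of the partition accepted in Theorem
  \ref{T:exact}(i). Then
  \[
    E\Big\|\sum_\pi \wt p(\pi) Q_\pi(Y) - \cL(\bmmu_M \mid Y)\Big\|
      \le Ch\log^4(en).
  \]
\end{cor}

\begin{proof}
  Let $\tau$ be the partition into tables. Let $p_\tau$ be given by \eqref{post},
  with components formed from shared tables instead of shared values. The
  derivation of \eqref{post} shows that $\cL(\Pi \mid \tau, Y) = p_\tau$, so
  that $\cL(\Pi \mid Y) = E[p_\tau \mid Y]$. Also, $p_\tau = \wt p$ unless two
  tables have the same value. By \eqref{blocks}, applied at both levels, that
  event has probability at most $hE|\tau|^2 \le Ch\log^4(en)$. The result
  follows from \eqref{mixture} and convexity.
\end{proof}

\subsection{The number and sizes of the components}

Let $u_j = (\ep)_{2j}/j!$. Both the weights and the running time are controlled
by the following inequality.

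\begin{prop}\label{P:merge}
  If $1 \le a \le a'$, then
  \begin{equation}\label{superadd}
    \frac{u_a u_{a'}}{u_{a + a'}} \le \frac{c_0}{a^2 a'}.
  \end{equation}
  Consequently, $r(A, B) \le c/(|A||B|)$ for disjoint nonempty $A, B \subseteq
  [M]$.
\end{prop}

\begin{proof}
  The left-hand side of \eqref{superadd} is
  \[
    \prod_{i = 1}^a \frac{a' + i}i \,
    \prod_{j = 0}^{2a - 1} \frac{\ep + j}{\ep + 2a' + j}.
  \]
  The factors with $j = 2i - 2$ and $j = 2i - 1$ are each at most $(i +
  \ep/2)/(a' + i)$. So the product is at most
  \[
    \prod_{i = 1}^a \Big(1 + \frac\ep{2i}\Big)^2 \frac i{a' + i}
      \le \frac{(ea)^\ep \, 2^{1 - a}}{a'} \le \frac{c_0}{a^2 a'}.
  \]
  Now let $|A| = a \le a' = |B|$. Since $n(A) \ge 2a$ and $n(B) \ge 2a'$, the
  monotonicity of \eqref{separate} gives
  \[
    r(A, B) \le \frac{aa'}{\ka(a + a')} \, \frac{u_a u_{a'}}{u_{a + a'}}
      \le \frac c{aa'}. \qedhere
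  \]
\end{proof}

\begin{prop}\label{P:moments}
  We have $E \, 3^J \le C$ and $ER^2 \le C\log^2(eM)$.
\end{prop}

\begin{proof}
  By \eqref{superadd} and symmetry, $\sum_{a = 1}^{m - 1} u_a u_{m - a} \le 8c_0
  u_m/m$. Induction on $t \ge 2$ then gives
  \[
    \sum_{\substack{m_1 + \cdots + m_t = m\\ m_i \ge 1}}
      \frac{u_{m_1} \cdots u_{m_t}}{u_m} \le \frac{(8c_0)^{t - 1}}m.
  \]
  Condition on $\Pi$, and let a cluster $B$ of $m$ rows contain $R_B$
  components. By \eqref{separate} and its monotonicity, the sum above bounds the
  expected number of ordered splittings of $B$ into $t$ nonempty groups of rows
  that share no table. If $R_B \ge t$, there are at least $t!$ such splittings.
  Hence, for $t \ge 2$ and $x \ge 1$,
  \[
    P(R_B \ge t \mid \Pi) \le \frac{(8c_0)^{t - 1}}{t! \, |B|}, \qquad
    E[x^{R_B - 1} \mid \Pi] \le 1 + \frac{e^{8c_0x}}{|B|}.
  \]
  The $R_B$ are independent given $\Pi$. So \eqref{feller} shows that $\Delta =
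  R - |\Pi|$ satisfies $Ee^{12\Delta} \le C$. With \eqref{blocks}, this proves
  the bound on $ER^2$.

  At most $2\Delta$ components are not themselves clusters. Thus, for any
  function $g$ with $0 \le g \le 3$, we have $\sum_j g(|G_j|) \le \sum_{B \in
  \Pi} g(|B|) + 6\Delta$. By the Cauchy--Schwarz inequality and \eqref{feller},
  applied to $e^{2g} - 1$,
  \[
    E\exp\bigg(\sum_j g(|G_j|)\bigg)
      \le C\exp\bigg(C\sum_{i \ge 1} \frac{g(i)}i\bigg).
  \]
  The choice $g(i) = i^{-1/2}$ gives $Ee^\Lambda \le C$. Let $R(s)$ count the
  components with at most $s$ rows. The choice $g(i) = (\log 9) 1\{i \le s\}$
  gives $E \, 9^{R(s)} \le C(1 + s)^C$. If $k - 1 \le \Lambda < k$, then $J \le
  R(c^2k^4)$. Therefore
  \[
    E \, 3^J \le \sum_{k \ge 1}
      \big(E \, 9^{R(c^2k^4)}\big)^{1/2} P(\Lambda \ge k - 1)^{1/2}
      \le C\sum_{k \ge 1} k^C e^{-k/2} < \infty. \qedhere
  \]
\end{proof}

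\subsection{Proof of the exact simulation theorem}\label{S:pfExact}

\begin{proof}[Proof of Theorem \ref{T:exact}]
  The current blocks in Stage 2 are disjoint unions of components, so $\sum_B
  1/|B| \le \Lambda$. By Proposition \ref{P:merge}, $1 \le s_j \le 1 +
  c\Lambda/|G_j|$. For $j > J$ we have $|G_j|^{1/2} > c\Lambda^2$. Hence
  \[
    0 \le \log V \le \sum_{j > J} \frac{c\Lambda}{|G_j|}
      \le \frac 1\Lambda \sum_{j > J} |G_j|^{-1/2} \le 1.
  \]
  Each partition $\pi$ allowed in \eqref{post} arises from exactly one sequence
  of choices. The ratios $r$ telescope, so its probability $q(\pi)$ satisfies
  \[
    q(\pi) V(\pi) = \frac{w(\pi)}{Z \prod_{j > J} w(G_j)},
  \]
  where $Z$ is the normalizing constant of Stage 1. Thus $qV$ is proportional to
  \eqref{post}, which proves (i). It also shows that $p/q = V/E[V \mid Y] \le
  e$, and (ii) follows from \eqref{IS2} with $L = e$.

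  For (iii), the components and the numbers $|G_j|$, $n(G_j)$, $\Lambda$, $i!$,
  and $(\ep)_i$, for $i \le n$, can be found in $O(n)$ operations. For $U
  \subseteq [J]$, write $G_U = \bigcup_{j \in U} G_j$. Define $Z(\emptyset) = 1$
  and
  \[
    Z(U) = \sum_{U' \subseteq U, \; \min U \in U'}
      w(G_{U'}) \, Z(U \setminus U').
  \]
  Then $Z = Z([J])$, and all of these values are found in $O(3^J)$ operations.
  Stage 1 starts from $U = [J]$, picks $U'$ with probability proportional to its
  term in the sum, and repeats with $U \setminus U'$. This also costs $O(3^J)$.
  Stage 2 costs $O(R^2)$. Given $Y$, the expected number of simulations until
  acceptance is at most $e$. So after the initial $O(n)$ operations, each exact
  sample has expected cost $O(E \, 3^J + ER^2)$. Proposition \ref{P:moments}
  completes the proof.
\end{proof}

\section{Examples}\label{S:examples}

\subsection{A tie that arrives late}

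Let $\ka = \ep = 1$, let $\vrho$ be uniform on $[0, 1]$, and suppose the rows
are
\[
  (x_1, x_2), \quad (x_3, x_4), \quad (x_2, x_3), \quad (x_5, x_6),
\]
where the $x_i$ are distinct. This pattern has positive probability. The third
row forces $\mu_1 = \mu_2 = \mu_3$. A measure simulated from the first row alone
a.s.\ has no atom at $x_3$, so it is incompatible with the data.

In the method of Section \ref{S:statement}, formula \eqref{explicit} gives
$t_{2, \{1\}} = 1/12$ and $t_{2, \emptyset} = 1/2$. So a simulation joins the
first two rows with probability $1/7$, and otherwise receives weight zero. The
method of Section \ref{S:exact} starts from the components $G = \{1, 2, 3\}$ and
$G' = \{4\}$, for which $r(G, G') = 3/28$. Both methods give $P(\mu_4 = \mu_1
\mid Y) = 3/31$.

\subsection{Finely rounded scores}

Let $\vrho$ be uniform on $L$ points, as when uniformly distributed scores are
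recorded with precision $1/L$, and observe $N \ge 2$ scores from each of $M \ge
2$ agents. Here \cite[Theorem 4.1]{DS} applies. By Proposition
\ref{P:obstruct}(ii), however, its simulations have error at least $\gamma/2$
unless $K$ is at least a constant multiple of $L$. The bounds in Theorem
\ref{T:main}(i) and (ii) do not involve $L$. By Corollary \ref{C:round}, the
sampler of Section \ref{S:exact} has mean total variation error at most
$C\log^4(en)/L$, a bound that improves as the measurements become more precise.

\end{document}
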